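# Sharp Hölder Calmness of Subdifferentials under Uniform and $L^p$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mapping that sends a finite-valued convex function $f$ on $\mathbb R^n$ and a point $x$ to $\partial f(x)$. Beer, Cánovas, López and Parra proved that it is $(1/2)$-Hölder calm at $(f_0,x_0)$, for the uniform distance on a ball around $x_0$, if $\partial f_0$ is calm at every point of $\{x_0\}\times\partial f_0(x_0)$. Under the same assumption we prove that closeness in $L^p$, $1\le p<\infty$, suffices, with order $p/(2p+n+k)$, where $k=\min\{\dim\partial f_0(x_0),n-1\}$. This order is optimal among the functions with a prescribed $\partial f_0(x_0)$ that has empty interior or has a facet. For $k\ge1$ we find the best constant, which involves the volume of a polar body. For the uniform distance we show that the assumption is necessary and give optimal bounds on the modulus. We also characterize, for every $f_0$, Hölder calmness of each order in each $L^p$. Finally, we obtain an estimate of optimal order $p/(2p+2n-1)$ that is uniform over pairs of convex functions with a common Lipschitz constant.

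*Keywords:* Convex functions, subdifferentials, Hölder calmness, calmness modulus, $L^p$ distance, polar bodies.

*2020 Mathematics Subject Classification:* 49J53, 52A41, 90C25, 90C31.

## 1. Introduction

Denote by $\Gamma$ the family of convex functions $f\colon\mathbb R^n\to\mathbb R$, and define $\mathcal S\colon\Gamma\times\mathbb R^n\rightrightarrows\mathbb R^n$ by
$$\mathcal S(f,x):=\partial f(x).$$
We ask how far $\mathcal S(f,x)$ can reach outside a nominal value $\mathcal S(f_0,x_0)$. We write $u'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$, $\mathbb S$ for its closed unit ball and unit sphere. The excess of $A$ over $B$ is $e(A,B):=\sup_{a\in A}d(a,B)$, and $d_H(A,B):=\max\{e(A,B),e(B,A)\}$.

Fix $(f_0,x_0)\in\Gamma\times\mathbb R^n$ and $\alpha>0$. For $1\le p\le\infty$, let $\|\cdot\|_p$ be the norm of $L^p(x_0+\alpha\mathbb B)$, and put
$$\Delta_p(f,x):=\max\{\|f-f_0\|_p,\ \|x-x_0\|\}.$$
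Given $\theta>0$, the *modulus* $M_{p,\theta}\in[0,+\infty]$ is the infimum of the constants $K\ge0$ such that
$$e(\mathcal S(f,x),\mathcal S(f_0,x_0))\le K\Delta_p(f,x)^\theta\tag{1}$$
whenever $\Delta_p(f,x)$ is small enough. When it is finite, we call $\mathcal S$ *$\theta$-Hölder calm at $(f_0,x_0)$ in $L^p$*. The behavior of $\partial f_0$ alone is measured, for $q>0$, by
$$\kappa_q:=\limsup_{x\to x_0,\ x\ne x_0}\frac{e(\partial f_0(x),\partial f_0(x_0))}{\|x-x_0\|^q}.\tag{2}$$

By [3, Corollary 4.2], $\kappa_1$ is finite if and only if $\partial f_0$ is calm at $(x_0,u)$ for every $u\in\partial f_0(x_0)$; see [6] for the corresponding equality of moduli. The main theorem of Beer, Cánovas, López and Parra [3, Theorem 5.1] states that $M_{\infty,1/2}$ is then finite, and its proof gives $M_{\infty,1/2}\le2\kappa_1+4$. We strengthen it in three ways.

* If $\kappa_1<\infty$ and $p<\infty$, then $\mathcal S$ is Hölder calm in $L^p$ of order $p/(2p+n+k)$, with $k=\min\{\dim\partial f_0(x_0),n-1\}$. For $k\ge1$ we determine the best constant in terms of $\kappa_1$ and $\partial f_0(x_0)$ (Theorem 5.3).
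* For every $f_0$ one has $\sqrt{2\kappa_1}\le M_{\infty,1/2}\le2\sqrt{\kappa_1}$, and both bounds can be attained (Theorem 5.1).
* For all $f_0$, $p$ and $\theta$, the finiteness of $M_{p,\theta}$ is equivalent to a growth condition on the *gap function*
$$G_p(u):=\big\|\big(f_0(x_0)+u'(\cdot-x_0)-f_0\big)_+\big\|_p,\tag{3}$$
where $t_+:=\max\{t,0\}$ (Theorem 4.3). This condition involves only the nominal data.

Square root estimates for the distance between graphs of subdifferentials go back to Attouch and Wets [2]. Davis and Drusvyatskiy [7] treat uniformly close weakly convex functions, and [4] extends the lower estimate of [3] from points to compact sets. Aragón Artacho and Geoffroy [1] characterize calmness of $\partial f_0$ by quadratic growth of the Fenchel–Young gap, of which $G_\infty$ is a localized form. Hölder versions of the link between growth and subregularity appear in [9, 10]. Our case $p=\infty$ builds on this link, and the main novelty lies in the case $p<\infty$.

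For $p<\infty$ one could first bound the uniform distance on a smaller ball by a multiple of $\|f-f_0\|_p^{p/(p+n)}$, in the manner of Vitale's inequality for support functions [14], and then apply [3]. This gives the order $p/(2p+2n)$, which is always smaller than ours. For $k=0$, our order is the Gagliardo–Nirenberg exponent for functions with bounded Hessian, although here $f$ need not be differentiable. Delalande and Mérigot [8, Proposition 4.1] bound the $L^2$ distance between gradients of Lipschitz convex functions in terms of the $L^2$ distance between the functions. Their conclusion is an integral one, whereas (1) concerns a prescribed point, where $f_0$ may be nonsmooth.

Section 2 collects the tools. Sections 3 and 4 contain the lower and the upper estimates, and Section 5 deals with optimal orders and constants. Section 6 summarizes the outcome under the assumption of [3].

## 2. Preliminaries and first results

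After translating the variable and subtracting the same constant from all functions, we assume that $x_0=0$ and $f_0(0)=0$. The support function of a set $A$ is $\sigma_A$, the Lebesgue measure of $T\subset\mathbb R^n$ is $|T|$, and $1/\infty:=0$. Put
$$C:=\partial f_0(0),\qquad\sigma:=\sigma_C,\qquad k:=\min\{\dim C,n-1\}.$$
The set $C$ is nonempty, compact and convex, $f_0\ge\sigma$, and
$$u'y-\sigma(y)\le d(u,C)\|y\|\quad\text{for all }u,y\in\mathbb R^n.\tag{4}$$

Each $u\notin C$ has a *normal decomposition* $u=w+s\xi$, where $w$ is the projection of $u$ on $C$, $s=d(u,C)$ and $\xi\in\mathbb S$. It satisfies $w'\xi=\sigma(\xi)$. Conversely, if $w\in C$, $\xi\in\mathbb S$ and $w'\xi=\sigma(\xi)$, then $w+t\xi$ is a normal decomposition for every $t>0$.

With $p$ and $q$ understood, we write
$$\theta_\gamma:=\frac{q}{1+q+(n+q\gamma)/p},\qquad\gamma\ge0.\tag{5}$$

### 2.1. On the remainder of the nominal function

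Define
$$\varepsilon(r):=\max_{\|y\|\le r}\{f_0(y)-\sigma(y)\},\qquad F_\kappa(y):=\sigma(y)+\frac{\kappa}{1+q}\|y\|^{1+q}\quad(\kappa>0).$$
We have $\partial F_\kappa(0)=C$ and $\partial F_\kappa(y)=\partial\sigma(y)+\kappa\|y\|^{q-1}y$ for $y\neq0$. Hence $e(\partial F_\kappa(y),C)=\kappa\|y\|^q$, so $\kappa_q=\kappa$ when $f_0=F_\kappa$.

**Lemma 2.1.** (i) *We have $\varepsilon(r)=o(r)$ as $r\downarrow0$, and $0<G_p(u)\le\alpha|\alpha\mathbb B|^{1/p}d(u,C)$ for $u\notin C$.*

(ii) *If $\kappa_q<\kappa<\infty$, then $\varepsilon(r)=O(r^{1+q})$ as $r\downarrow0$, and for $s=d(u,C)$ small enough,*
$$G_p(u)\ge\|(u'\cdot-F_\kappa)_+\|_{L^p(\mathbb R^n)}.\tag{6}$$
*For $f_0=F_\kappa$ and small $s$, the two sides of (6) are equal. For $p=\infty$, the right-hand side is $\frac q{1+q}\kappa^{-1/q}s^{1+1/q}$.*

**Proof.** Let $\xi\in\mathbb S$. For almost every $t>0$, the derivative of $t\mapsto f_0(t\xi)$ equals $v'\xi$ for any $v\in\partial f_0(t\xi)$. By (4),
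$$0\le f_0(r\xi)-\sigma(r\xi)\le\int_0^re(\partial f_0(t\mathbb B),C)\,dt.$$
The integrand tends to $0$ with $t$, because $\partial f_0$ is upper semicontinuous [11, Corollary 24.5.1]. Thus $\varepsilon(r)=o(r)$. For a normal decomposition $u=w+s\xi$, it follows that $u'(t\xi)-f_0(t\xi)\ge ts-\varepsilon(t)>0$ for small $t>0$, so $G_p(u)>0$. The upper bound on $G_p$ follows from (4).

In (ii), the same integral estimate gives $f_0\le F_\kappa$ near $0$. By (4),
$$u'y-F_\kappa(y)\le s\|y\|-\frac{\kappa}{1+q}\|y\|^{1+q},$$
with equality on the ray generated by $\xi$. So $(u'\cdot-F_\kappa)_+$ vanishes outside the ball of radius $((1+q)s/\kappa)^{1/q}$. This proves (6) and its equality case. The maximum is attained at $(s/\kappa)^{1/q}\xi$ and has the stated value. □

### 2.2. On the cone of separating directions

For $u\notin C$ and $s>0$, let
$$N(u):=\{y:u'y>\sigma(y)\},\qquad\nu(s):=\inf\{|N(u)\cap\mathbb B|:d(u,C)=s\}.$$
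The cone $N(u)$ consists of the directions that strictly separate $u$ from $C$. A related quantity, the measure of the set of separating hyperplanes, is studied in [13]. The cone $N(w+s\xi)=\{y:s\xi'y>\sigma_{C-w}(y)\}$ grows with $s$, since $\sigma_{C-w}\ge0$. Therefore $\nu$ is nondecreasing and
$$|N(u)\cap r\mathbb B|\ge r^n\nu(s)\quad\text{whenever }d(u,C)\ge s.\tag{7}$$

For $\xi\in\mathbb S$, let $V_\xi$ be the subspace parallel to the affine hull of $C$ if $\dim C<n$, and let $V_\xi:=\xi^\perp$ if $\dim C=n$. In both cases $\dim V_\xi=k$, and every normal decomposition $w+s\xi$ satisfies
$$\sigma_{C-w}(\xi+a)=0\quad\text{for }a\in V_\xi^\perp,\ \|a\|<1.\tag{8}$$
Indeed, in the first case $a$ is orthogonal to $C-w$, and in the second $\xi+a$ is a positive multiple of $\xi$.

**Lemma 2.2.** *There is $c>0$ such that $\nu(s)\ge cs^k$ for $0<s\le1$.*

**Proof.** Let $u=w+s\xi$ be a normal decomposition and let $D:=\operatorname{diam}C$. Consider the points $y=\xi+a+z$ with
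$$a\in V_\xi^\perp,\quad\|a\|\le\frac14,\qquad z\in V_\xi,\quad\|z\|\le\frac s{4(1+D)}.$$
They satisfy $\xi'y\ge1/2$ and, by (8), $\sigma_{C-w}(y)\le D\|z\|<s/4$. Hence they lie in $N(u)\cap2\mathbb B$. They fill a set of measure $c's^k$, where $c'>0$ depends only on $n$, $k$ and $D$. □

### 2.3. Two midpoint inequalities

The next lemma lets us work with integrals of $f-f_0$ in place of its value at a single point. For $f\in\Gamma$ and $x\in\alpha\mathbb B$, put $h:=f-f_0$ and $h_x(y):=h((x+y)/2)$. A change of variables gives
$$\|h_x\|_p\le2^{n/p}\|h\|_p.\tag{9}$$

**Lemma 2.3.** *For all $u\in\partial f(x)$, $w\in C$ and $y\in\mathbb R^n$,*
$$h(y)-h_x(y)\ge\tfrac12(u+w)'y-f_0(y)-\tfrac12(u-w)'x.\tag{10}$$
*For every measurable $T\subset\alpha\mathbb B$ with $|T|>0$,*
$$f(x)\ge\inf_{y\in T}\{\sigma(x+y)-f_0(y)\}-3\cdot2^{n/p}|T|^{-1/p}\|h\|_p.\tag{11}$$

**Proof.** Let $z:=(x+y)/2$. By convexity,
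$$f(y)-f(z)\ge f(z)-f(x)\ge\tfrac12u'(y-x).$$
Adding $f_0(z)-f_0(y)\ge w'z-f_0(y)$ gives (10).

Next, $f(x)\ge2f(z)-f(y)$ and $2f_0(z)\ge\sigma(x+y)$. Hence
$$\sigma(x+y)-f_0(y)-f(x)\le2|h_x(y)|+|h(y)|.$$
Taking $L^p(T)$ norms of the positive parts and using (9), we get (11). □

## 3. Lower Hölder type estimates in $L^p$

For $f\in\Gamma$, $s>0$ and $0<r\le\alpha/4$, define
$$E(f,r,s):=s+\frac{\varepsilon(4r)}r+\frac{\|f-f_0\|_p}{r^{1+n/p}\,\nu(s)^{1/p}}.$$
We shall bound both excesses between $C$ and $\partial f(r\mathbb B)$ by multiples of this quantity, with no calmness assumption. In the two proofs we abbreviate
$$\varepsilon:=\varepsilon(4r),\qquad\eta:=(r^n\nu(s))^{-1/p}\|f-f_0\|_p,$$
so that $E=s+(\varepsilon+\eta)/r$. We start with a standard optimality condition.

**Lemma 3.1.** *Let $f\in\Gamma$, $r>0$ and $u\notin\partial f(r\mathbb B)$. There are $\xi\in\mathbb S$ and $\lambda\ge d(u,\partial f(r\mathbb B))$ such that $u-\lambda\xi\in\partial f(r\xi)$.*

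**Proof.** A minimizer of $f-u'\cdot$ on $r\mathbb B$ cannot be interior, so it has the form $r\xi$. The normal cone to the ball at this point is $\mathbb R_+\xi$. Hence $u-\lambda\xi\in\partial f(r\xi)$ for some $\lambda\ge0$, and the bound on $\lambda$ follows. □

**Theorem 3.2.** *For $1\le p\le\infty$, $f\in\Gamma$, $s>0$ and $0<r\le\alpha/4$,*
$$e(C,\partial f(r\mathbb B))\le(6+2^{1+n/p})\,E(f,r,s).$$

**Proof.** Let $u\in C\setminus\partial f(r\mathbb B)$, and take $\xi$ and $\lambda$ from Lemma 3.1. We first bound $f(r\xi)$ from below. Choose $w\in C$ with $w'\xi=\sigma(\xi)$, and let $T:=N(w+s\xi)\cap2r\mathbb B$. For $y\in T$,
$$\sigma(r\xi+y)\ge r\sigma(\xi)+w'y,\qquad f_0(y)\le\sigma(y)+\varepsilon\le w'y+2sr+\varepsilon.$$
Since $|T|\ge(2r)^n\nu(s)$, inequality (11) yields
$$f(r\xi)\ge r\sigma(\xi)-2sr-\varepsilon-3\eta.$$

Now put $b:=\sigma(\xi)-u'\xi\ge0$ and $v:=u+(b+s)\xi$. Then $v'\xi-\sigma(\xi)=s$, so $d(v,C)\ge s$ by (4). For $y\in N(v)\cap\frac r2\mathbb B$,
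$$\begin{aligned}
f(y)&\ge f(r\xi)+(u-\lambda\xi)'(y-r\xi)\ge u'y+br+\tfrac12\lambda r-2sr-\varepsilon-3\eta,\\
f_0(y)&\le v'y+\varepsilon\le u'y+\tfrac12(b+s)r+\varepsilon.
\end{aligned}$$
Thus $f-f_0\ge\frac12\lambda r-\frac52sr-2\varepsilon-3\eta$ on a subset of $\alpha\mathbb B$ of measure at least $(r/2)^n\nu(s)$. This lower bound cannot exceed $2^{n/p}\eta$. Consequently
$$\lambda\le5s+4\varepsilon/r+(6+2^{1+n/p})\eta/r,$$
which proves the theorem. □

### 3.1. Uniform lower estimates

The next result involves no nominal function. Part (i) is a form of the Brøndsted–Rockafellar estimate [5], included for comparison. Part (ii) is the $L^p$ counterpart of [3, Theorem 3.4]. We write $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$.

**Theorem 3.3.** *Let $f_1,f_2\in\Gamma$, $0<r\le\alpha/2$ and $s:=e(\partial f_1(0),\partial f_2(r\mathbb B))$.*

(i) *We have $sr\le2\|f_1-f_2\|_\infty$.*

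(ii) *If $p<\infty$ and $f_1-f_2$ is Lipschitz on $\alpha\mathbb B$ with constant $L>0$, then*
$$s^{p+n-1}r^{p+n}\le cL^{n-1}\|f_1-f_2\|_p^p,\qquad c:=4\cdot8^{p+n-1}/\omega_{n-1}.$$
*In particular, if $\tau:=p/(2p+2n-1)$, $\|f_1-f_2\|_p\le\delta$ and $0<\delta^\tau\le\alpha/2$, then*
$$e\big(\partial f_1(0),\partial f_2(\delta^\tau\mathbb B)\big)\le(cL^{n-1})^{1/(p+n-1)}\,\delta^\tau.$$

**Proof.** Assume $s>0$, and choose $u\in\partial f_1(0)$ at distance $s$ from $\partial f_2(r\mathbb B)$. Apply Lemma 3.1 to $f_2$. On $[0,r]$, the slopes of $t\mapsto f_1(t\xi)$ are at least $u'\xi$, and those of $t\mapsto f_2(t\xi)$ are at most $u'\xi-s$. So $\varphi(t):=(f_1-f_2)(t\xi)$ satisfies
$$\varphi(t_2)-\varphi(t_1)\ge s(t_2-t_1)\quad\text{for }0\le t_1\le t_2\le r.$$
This proves (i), and shows in (ii) that $s\le L$.

If $\varphi(r/2)\ge0$, then $\varphi\ge sr/4$ on $[3r/4,r]$. Otherwise $\varphi\le-sr/4$ on $[0,r/4]$. In either case $|f_1-f_2|\ge sr/8$ on a cylinder of length $r/4$ and radius $sr/(8L)\le r/8$, which lies in $\alpha\mathbb B$. Therefore
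$$\|f_1-f_2\|_p^p\ge\Big(\frac{sr}8\Big)^p\,\frac r4\,\omega_{n-1}\Big(\frac{sr}{8L}\Big)^{n-1}.$$
This is the first inequality in (ii). For the second, take $r=\delta^\tau$. □

**Example 3.4.** The order $\tau$ is optimal. Write $y=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and, for small $\rho>0$, let
$$f_2(y):=\rho|t-\rho|-\rho^2+\|z\|,\qquad f_1:=\max\{f_2,0\}.$$
Both functions are convex and $2$-Lipschitz, and $0\in\partial f_1(0)$. At points with $t<\rho$, every subgradient of $f_2$ has first coordinate $-\rho$. Hence $e(\partial f_1(0),\partial f_2(r\mathbb B))\ge\rho$ for all $r<\rho$. On the other hand, $0\le f_1-f_2\le\rho^2$, and this difference vanishes unless $0\le t\le2\rho$ and $\|z\|\le\rho^2$. Thus
$$\|f_1-f_2\|_p\le(2\omega_{n-1})^{1/p}\rho^{1/\tau}.$$
For $n\ge2$, replacing $\|z\|$ by $L\|z\|$ and letting $L\to\infty$ shows that the estimate must depend on the Lipschitz constant.

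## 4. Upper Hölder type estimates in $L^p$

**Theorem 4.1.** *For $1\le p\le\infty$, $f\in\Gamma$, $s>0$ and $0<r\le\alpha/4$,*
$$e(\partial f(r\mathbb B),C)\le4E(f,r,s).$$
*In particular, $e(\partial f(x),C)\to0$ as $\Delta_p(f,x)\to0$.*

**Proof.** Let $x\in r\mathbb B$ and $u\in\partial f(x)$. We may assume that $t:=d(u,C)>2s$. Let $u=w+t\xi$ be the normal decomposition, and put $\bar u:=w+\frac t2\xi$.

The concave function $\bar u'\cdot-\sigma$ is nonnegative on $T:=N(\bar u)\cap4r\mathbb B$ and equals $2rt$ at $4r\xi$. It is therefore at least $rt$ on
$$T_1:=\tfrac12(T+4r\xi)\subset4r\mathbb B,$$
and $|T_1|\ge(2r)^n\nu(s)$ by (7). By (10), $h-h_x\ge rt-\varepsilon-rt/2$ on $T_1$. Using (9), we obtain
$$\tfrac12rt-\varepsilon\le(1+2^{n/p})2^{-n/p}\eta\le2\eta.$$
So $t\le(2\varepsilon+4\eta)/r\le4E$.

For the last assertion, fix $s$ and $r$ so that $s+\varepsilon(4r)/r$ is as small as desired, and recall that $\nu(s)>0$. □

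**Corollary 4.2.** *Let $1\le p\le\infty$ and $\kappa_q<\infty$. Let $\gamma\ge0$ satisfy*
$$\liminf_{s\downarrow0}\nu(s)/s^\gamma>0,\tag{12}$$
*as $\gamma=k$ always does, and put $\theta:=\theta_\gamma$. There are $K,\delta_0>0$ such that*
$$d_H\big(\partial f(\delta^{\theta/q}\mathbb B),C\big)\le K\delta^\theta$$
*whenever $f\in\Gamma$, $0<\delta\le\delta_0$ and $\|f-f_0\|_p\le\delta$. In particular, $M_{p,\theta}<\infty$.*

**Proof.** Take $r:=\delta^{\theta/q}$ and $s:=r^q=\delta^\theta$. By (5), $\delta=r^{1+q+(n+q\gamma)/p}$. Lemma 2.1(ii) and (12) then show that each term of $E(f,r,s)$ is $O(r^q)$. Apply Theorems 3.2 and 4.1. The last assertion follows because $\delta\le r$ when $\delta\le1$. □

### 4.1. A characterization in terms of the nominal data

The growth of the gap function (3) away from $C$ is measured by
$$\Lambda_{p,\theta}:=\limsup_{d(u,C)\downarrow0}\frac{d(u,C)}{G_p(u)^\theta}\in[0,+\infty].$$

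**Theorem 4.3.** *Let $f_0\in\Gamma$ and $\theta>0$.*

(i) *If $p<\infty$, then $\Lambda_{p,\theta}\le M_{p,\theta}\le2(1+2^{n/p})^\theta\Lambda_{p,\theta}$.*

(ii) *We have $M_{\infty,\theta}=2^\theta\Lambda_{\infty,\theta}$.*

(iii) *If $p<\infty$, and $\kappa_q<\infty$ and $\theta<\theta_0=q/(1+q+n/p)$ for some $q>0$, then $M_{p,\theta}=\Lambda_{p,\theta}$.*

*Thus, for $1\le p\le\infty$, $\mathcal S$ is $\theta$-Hölder calm at $(f_0,0)$ in $L^p$ if and only if there is $c>0$ with $G_p(u)\ge c\,d(u,C)^{1/\theta}$ for all $u$ near $C$.*

**Proof.** For $u\notin C$, let $f_u:=\max\{f_0,u'\cdot\}\in\Gamma$. Then $u\in\partial f_u(0)$ and $\Delta_p(f_u,0)=G_p(u)$, which tends to $0$ with $d(u,C)$. This gives $M_{p,\theta}\ge\Lambda_{p,\theta}$. For $p=\infty$, the function $f_u-G_\infty(u)/2$ has the same subgradients and lies at distance $G_\infty(u)/2$ from $f_0$. Hence $M_{\infty,\theta}\ge2^\theta\Lambda_{\infty,\theta}$.

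For the upper bounds, we may assume that $M_{p,\theta}>0$. Let $0<K<M_{p,\theta}$. There are $(f_j,x_j)$ and $u_j\in\partial f_j(x_j)$ such that
$$\delta_j:=\Delta_p(f_j,x_j)\to0,\qquad s_j:=d(u_j,C)>K\delta_j^\theta.$$
Here $\delta_j>0$, since $\delta_j=0$ would imply $\partial f_j(x_j)=C$. Also $s_j\to0$ by Theorem 4.1. We drop the index and write $u=w+s\xi$ for the normal decomposition. In each case we bound $K$, which suffices.

(i) Put $\bar u:=(u+w)/2$. By (10),
$$(\bar u'\cdot-f_0)_+\le|h|+|h_x|+s\delta/2.$$
So $G_p(\bar u)\le(1+2^{n/p}+o(1))\delta$. Since $d(\bar u,C)=s/2$, we get $K\le2(1+2^{n/p})^\theta\Lambda_{p,\theta}$.

(ii) For $y\in\alpha\mathbb B$,
$$f_0(y)+\delta\ge f(x)+u'(y-x)\ge w'x-\delta+u'(y-x)\ge u'y-\delta-s\delta.$$
So $G_\infty(u)\le(2+s)\delta$, and $K\le2^\theta\Lambda_{\infty,\theta}$.

(iii) Let $\rho:=\delta^{\theta_0/q}$, so that $\delta=\rho^{1+q+n/p}$. Apply (11) with $T=\rho\mathbb B$. Since $\sigma$ is Lipschitz and $\|x\|\le\delta$,
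$$f(x)\ge-O(\delta)-\varepsilon(\rho)-O(\delta\rho^{-n/p})\ge-O(\rho^{1+q}).$$
The vectors $u$ are bounded, so the subgradient inequality gives
$$f\ge u'\cdot-\beta\quad\text{with}\quad0\le\beta=O(\rho^{1+q}).$$
Because $\theta<\theta_0$ and $s>K\delta^\theta$, we have $\rho^q=\delta^{\theta_0}=o(s)$. Thus $\beta=o(s^{1+1/q})$, and Lemma 2.1(ii) shows that $t:=\beta/G_\infty(u)\to0$.

Let $y^*$ maximize the concave function $\phi:=u'\cdot-f_0$ on $\alpha\mathbb B$, so that $t\phi(y^*)=\beta$. For $y\in\alpha\mathbb B$,
$$h((1-t)y+ty^*)\ge\phi((1-t)y+ty^*)-\beta\ge(1-t)\phi(y).$$
Taking positive parts and changing variables, we obtain $\delta\ge(1-t)^{1+n/p}G_p(u)$. Hence $K\le\Lambda_{p,\theta}$. □

## 5. Optimal orders and constants

### 5.1. The uniform distance

The comparison of $\Lambda_{\infty,\theta}$ with $\kappa_q$ in the next proof is a version, along the whole set $C$, of the known equivalence between growth and subregularity [1, 9, 10].

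**Theorem 5.1.** *Let $f_0\in\Gamma$, $q>0$ and $\theta:=q/(1+q)$. Then, in $[0,+\infty]$,*
$$2^\theta\kappa_q^{1-\theta}\le M_{\infty,\theta}\le(2/\theta)^\theta\kappa_q^{1-\theta}.$$
*In every dimension, each bound is attained by some $f_0$ with $0<\kappa_q<\infty$.*

**Proof.** By Theorem 4.3(ii), it suffices to estimate $\Lambda_{\infty,\theta}$. For $\kappa>\kappa_q$, Lemma 2.1(ii) gives $G_\infty(u)\ge\theta\kappa^{-1/q}d(u,C)^{1/\theta}$ near $C$, with equality when $f_0=F_\kappa$. Since $\theta/q=1-\theta$, this proves the upper bound and shows that $F_\kappa$ attains it.

For the lower bound, let $x\in\alpha\mathbb B$, and let $u\in\partial f_0(x)\setminus C$ have normal decomposition $w+s\xi$. Then
$$G_\infty(u)=u'x-f_0(x)\le(u-w)'x\le s\|x\|.$$
Hence $s/G_\infty(u)^\theta\ge(s/\|x\|^q)^{1-\theta}$. As $s\to0$ when $x\to0$, we get $\Lambda_{\infty,\theta}\ge\kappa_q^{1-\theta}$.

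To attain this bound, let $g(t):=|t|^{1+1/q}$, $a_j:=1/j!$ and
$$f_0(y):=\sup_{j\ge1}\{a_jy_1-g(a_j)\}.$$
Then $0\le f_0(y)\le g^*(\|y\|)$, where the conjugate $g^*$ is a multiple of $|\cdot|^{1+q}$. So $C=\{0\}$ and $G_\infty(u)\ge g(\|u\|)$ for small $u$, whence $\Lambda_{\infty,\theta}\le1$.

Put $t_j:=(g(a_j)-g(a_{j+1}))/(a_j-a_{j+1})$. The concave function $a\mapsto at_j-g(a)$ takes equal values at $a_j$ and $a_{j+1}$, so its maximum over all the $a_i$ is attained there. Thus $a_je_1\in\partial f_0(t_je_1)$, where $e_1$ is the first coordinate vector. Since $a_j/t_j^q\to1$, we have $\kappa_q\ge1$. Therefore $\Lambda_{\infty,\theta}=\kappa_q=1$. □

### 5.2. The $L^p$ distances

For $p<\infty$ the order depends on the shape of $C$, and condition (12) describes this dependence exactly.

**Theorem 5.2.** *Let $p<\infty$, $q>0$, $\gamma\ge0$, and let $C$ be nonempty, compact and convex. The following are equivalent:*

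(i) *condition (12) holds;*

(ii) *$M_{p,\theta_\gamma}<\infty$ for every $f_0\in\Gamma$ with $\partial f_0(0)=C$ and $\kappa_q<\infty$;*

(iii) *$M_{p,\theta_\gamma}<\infty$ for $f_0=F_1$.*

**Proof.** Corollary 4.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate.

Assume (iii). Put $m:=p+(p+n)/q$, so that $p/\theta_\gamma=m+\gamma$, and let $s=d(u,C)$ be small. By Lemma 2.1 and its proof, $(u'\cdot-F_1)_+$ is at most $s^{1+1/q}$ and vanishes outside $N(u)\cap((1+q)s)^{1/q}\mathbb B$. Together with Theorem 4.3, this gives
$$cs^{m+\gamma}\le G_p(u)^p\le(1+q)^{n/q}s^m|N(u)\cap\mathbb B|$$
for some $c>0$ independent of $u$. This is (i). □

We now take $q=1$ and compute the best constant. The $k$-dimensional faces of $C$ are $C$ itself if $\dim C<n$, and the facets of $C$ (its faces of dimension $n-1$), if any, otherwise. For such a face $A$, parallel to a $k$-dimensional subspace $V$, and for $w\in A$, let
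$$(A-w)^\circ:=\{z\in V:\sigma_{A-w}(z)\le1\}.$$
Define
$$P(C):=\inf\{\operatorname{vol}_k((A-w)^\circ):A\text{ is a }k\text{-dimensional face of }C,\ w\in\operatorname{ri}A\},$$
where $\inf\emptyset=+\infty$ and $\operatorname{vol}_0(\{0\})=1$. For fixed $A$, the minimizing $w$ is the classical Santaló point of $A$; see [12]. Since $C$ is bounded, $P(C)>0$. We write $t!:=\int_0^\infty x^te^{-x}dx$ for real $t\ge0$.

**Theorem 5.3.** *Let $p<\infty$, $\kappa_1<\infty$ and $\theta:=p/(2p+n+k)$. Put*
$$K^*:=\left(\frac{2^{p+k}\,\big(p+\frac{n+k}2\big)!}{\pi^{(n-k)/2}\,p!\,k!}\cdot\frac{\kappa_1^{\,p+n}}{P(C)}\right)^{1/(2p+n+k)}.\tag{13}$$

(i) *If $k\ge1$, then $M_{p,\theta}\le K^*$, with equality when $f_0=\sigma+\frac\kappa2\|\cdot\|^2$ for some $\kappa>0$.*

(ii) *If $k=0$, then $M_{p,\theta}\le4K^*$, and $M_{p,\theta}\ge K^*$ for the same functions $f_0$.*

**Proof.** Put
$$J(u):=\int_{\mathbb R^n}\big(u'y-\sigma(y)-\tfrac12\|y\|^2\big)_+^p\,dy,\qquad c_*:=\frac{\pi^{(n-k)/2}\,p!\,k!}{2^{p+k}\big(p+\frac{n+k}2\big)!}.$$
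We claim that
$$\liminf_{d(u,C)\downarrow0}\frac{J(u)}{d(u,C)^{2p+n+k}}=c_*P(C).\tag{14}$$

The theorem follows from this claim. By scaling, the $p$-th power of the right-hand side of (6), for $q=1$, is $\kappa^{-(p+n)}J(u)$. Letting $\kappa\downarrow\kappa_1$, we get $\Lambda_{p,\theta}\le K^*$, and equality holds when $f_0=F_\kappa$. If $k\ge1$, then $\theta<\theta_0$ and Theorem 4.3(iii) applies. If $k=0$, we use Theorem 4.3(i) and $2(1+2^{n/p})^\theta\le4$.

To prove (14), let $u=w+s\xi$ be a normal decomposition. Substitute $y=s(\xi+a+sz)$, with $a\in V_\xi^\perp$ and $z\in V_\xi$. This gives
$$\frac{J(u)}{s^{2p+n+k}}=\int_{V_\xi^\perp}\int_{V_\xi}\left(\frac{1-\|a\|^2-s^2\|z\|^2}2-\frac{\sigma_{C-w}(\xi+a+sz)}s\right)_+^pdz\,da.\tag{15}$$

Take normal decompositions $u_j=w_j+s_j\xi_j$ that realize the lower limit in (14), with $w_j\to w$ and $\xi_j\to\xi$. Let $V:=V_\xi$. Put $A:=C$ if $\dim C<n$, and $A:=\{v\in C:v'\xi=\sigma(\xi)\}$ otherwise. Then $w\in A$ and $A-w\subset V$. Choose orthogonal maps $Q_j\to I$ with $Q_jV=V_{\xi_j}$.

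Fix $z\in V$ and $a\in V^\perp$ with $\|a\|<1$. Put $y_j:=\xi_j+Q_j(a+s_jz)$, and choose $v_j\in C$ with $v_j'y_j=\sigma(y_j)$. By (8),
$$\sigma_{C-w_j}(y_j)/s_j\le(v_j-w_j)'Q_jz.$$
Every cluster point of $(v_j)$ belongs to $A$. This is trivial if $\dim C<n$; otherwise it holds because $y_j$ tends to a positive multiple of $\xi$. Hence
$$\limsup_j\sigma_{C-w_j}(y_j)/s_j\le\sigma_{A-w}(z).$$
By Fatou's lemma, the left-hand side of (14) is at least
$$I(A,w):=\int_{V^\perp}\int_V\left(\frac{1-\|a\|^2}2-\sigma_{A-w}(z)\right)_+^pdz\,da.$$

We now evaluate this integral, taking polars in $V$. Since $\{z\in V:\sigma_{A-w}(z)\le t\}=t(A-w)^\circ$ for $t>0$, we have, for $b>0$,
$$\int_V(b-\sigma_{A-w}(z))_+^p\,dz=\frac{p!\,k!}{(p+k)!}\,b^{p+k}\operatorname{vol}_k((A-w)^\circ).$$
Polar coordinates give
$$\int_{V^\perp}(1-\|a\|^2)_+^{p+k}\,da=\frac{\pi^{(n-k)/2}(p+k)!}{\big(p+\frac{n+k}2\big)!}.$$
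So $I(A,w)=c_*\operatorname{vol}_k((A-w)^\circ)$. If $\dim A=k$ and $w\in\operatorname{ri}A$, this is at least $c_*P(C)$. Otherwise $(A-w)^\circ$ is an unbounded convex neighborhood of $0$ in $V$, and $I(A,w)=+\infty$. This proves "$\ge$" in (14).

For the converse, we may assume that $P(C)<\infty$. Let $A$ be any $k$-dimensional face and let $w\in\operatorname{ri}A$. Choose $\xi\in\mathbb S$ orthogonal to $A-w$ with $w'\xi=\sigma(\xi)$. Then $V_\xi$ is the subspace parallel to $A$, and
$$\sigma_{C-w}(\xi+a+sz)\ge\sigma_{A-w}(\xi+a+sz)=s\,\sigma_{A-w}(z).$$
So, for $u=w+s\xi$ and every $s>0$, the quantity (15) is at most $I(A,w)$. Taking the infimum over $A$ and $w$ completes the proof of (14). □

If $C$ has interior points but no facet, then $K^*=0$. Larger orders may then occur, as the next example shows.

**Example 5.4.** Let $n\ge2$, $p<\infty$, $1<b\le2$ and
$$f_0(y):=\Big(\sum_i|y_i|^b\Big)^{1/b}+\tfrac12\|y\|^2.$$
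Here $\sigma$ is the $\ell_b$ norm, whose gradient is $(b-1)$-Hölder on $\{1/2\le\|y\|\le2\}$. So there is $c>0$ such that every normal decomposition $u=w+s\xi$ satisfies
$$u'(\xi+z)-\sigma(\xi+z)\ge s-c\|z\|^b\quad\text{for }z\perp\xi,\ \|z\|\le1/2.$$
Hence $\nu(s)\ge c's^{(n-1)/b}$ for some $c'>0$ and all small $s$.

Conversely, $u=(1+s)e_1$ lies at distance $s$ from $C$, and every $y\in N(u)$ satisfies $\sum_{i\ge2}|y_i|^b<((1+s)^b-1)y_1^b$. So $\nu(s)=O(s^{(n-1)/b})$. By Theorem 5.2, the largest order of Hölder calmness of $\mathcal S$ at $(f_0,0)$ in $L^p$ is
$$\frac p{2p+n+(n-1)/b}.$$

## 6. Conclusions

Theorem 4.3 reduces the Hölder calmness of $\mathcal S$ to a growth condition on the nominal data. For the uniform distance, the order is determined by the calmness order of $\partial f_0$. For $L^p$ distances, the shape of $\partial f_0(x_0)$ enters as well. Returning to an arbitrary $x_0$, we state the resulting improvement of [3, Theorem 5.1 and Corollary 4.4].

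**Theorem 6.1.** *Let $(f_0,x_0)\in\Gamma\times\mathbb R^n$, $C:=\partial f_0(x_0)$ and $k:=\min\{\dim C,n-1\}$.*

(i) *$\mathcal S$ is $(1/2)$-Hölder calm at $(f_0,x_0)$ in $L^\infty$ if and only if $\partial f_0$ is calm at $(x_0,u)$ for all $u\in C$. Moreover, $\sqrt{2\kappa_1}\le M_{\infty,1/2}\le2\sqrt{\kappa_1}$, and both constants are optimal.*

(ii) *Assume this calmness condition. Let $1\le p<\infty$ and $\theta:=p/(2p+n+k)$. Then $\mathcal S$ is $\theta$-Hölder calm at $(f_0,x_0)$ in $L^p$. Moreover, there is $K>0$ such that, for all small $\delta>0$ and all $f\in\Gamma$ with $\|f-f_0\|_p\le\delta$,*
$$d_H\big(\partial f(x_0+\delta^\theta\mathbb B),\partial f_0(x_0)\big)\le K\delta^\theta.$$

(iii) *In (ii), if $C$ has empty interior or has a facet, then no order larger than $\theta$ holds for all $f_0$ with $\partial f_0(x_0)=C$ and $\kappa_1<\infty$. If $k\ge1$, the largest value of $M_{p,\theta}$ for given $C$ and $\kappa_1\in\,]0,+\infty[$ is the number $K^*$ in (13).*

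**Proof.** Part (i) is Theorem 5.1 with $q=1$, combined with the equivalence recalled after (2). Part (ii) is Corollary 4.2 with $q=1$ and $\gamma=k$. For (iii), the assumption on $C$ means that $P(C)<\infty$. Theorem 5.3 then provides a function with $M_{p,\theta}>0$, which excludes every larger order. The last assertion is Theorem 5.3(i). □

For $k=0$ and $p<\infty$, the order is optimal, but we have determined the best constant only up to a factor of $4$.
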